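\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{Tseng Algorithm for the Sum of Three Operators:\\ the Maximal Monotonicity of the Sum Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that no algorithm extends to three operators the convergence of Tseng algorithm under the monotonicity of the sum alone. We consider the inclusion $0\in Ax+Bx+Cx$ in an infinite-dimensional Hilbert space, where $A$, $C$ and $A+B+C$ are maximally monotone and $B$ is Lipschitz continuous. For every deterministic or randomized method that uses $B$ and the resolvents of $A$ and $C$, there is a solvable problem on which, with probability arbitrarily close to one, the iterates do not converge weakly to a solution and their residuals do not tend to zero. This happens already when one minimizes, over the intersection of two convex sets, a smooth function that is convex on this intersection. If the sum is strongly monotone, a modified Tseng algorithm converges strongly, but every method can be forced to be arbitrarily slow. The classical interiority condition restores weak convergence.
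\end{abstract}

\section{Introduction}
A wide range of models in optimization lead to the inclusion
\begin{equation}\label{main}
0\in Tx:=Ax+Bx+Cx
\end{equation}
in a real Hilbert space $H$. Here $A,C:H\rightrightarrows H$ are maximally monotone and are accessed through their resolvents, while $B:H\to H$ is $L$-Lipschitz continuous and is evaluated directly. For example, the problem
\begin{equation}\label{opt}
\min_{x\in X\cap Y}f(x),
\end{equation}
where $f$ is smooth and one can project onto each of the closed convex sets $X$ and $Y$, corresponds to
\begin{equation}\label{cones}
A=N_X,\qquad B=\nabla f,\qquad C=N_Y.
\end{equation}

When $C=0$, problem (\ref{main}) is solved by Tseng algorithm \cite{Tseng}
\begin{equation}\label{tseng}
\begin{cases}
y_k=J_{\gamma A}(x_k-\gamma Bx_k),\\
x_{k+1}=y_k+\gamma(Bx_k-By_k).
\end{cases}
\end{equation}
Le, Tran, Pham and Vo \cite{LTPV} recently proved that (\ref{tseng}) converges weakly as soon as the sum is maximally monotone, and linearly if the sum is also strongly monotone (see also the hybrid proximal extragradient framework \cite{SS}). The summands need not be monotone, so one is free to choose a decomposition with a small constant $L$. They propose the extension of this result to three operators as the next problem. Two Lipschitz operators can simply be added, so the essential case is (\ref{main}), with two resolvents.

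If $B$ is monotone, several weakly convergent methods for (\ref{main}) are known, and they need nothing beyond the existence of a solution (see, e.g., \cite{CP,RV}). The nonmonotone results of \cite{ADT,AT,DP,EPLP,GM} rely on relations between the moduli of monotonicity or semimonotonicity of the individual operators. Such relations do not follow from the monotonicity of $T$, and without them a given algorithm fails easily. For example, consider the Davis--Yin iteration \cite{DY}
$$
p_k=J_{\gamma C}z_k,\qquad z_{k+1}=z_k-p_k+J_{\gamma A}(2p_k-z_k-\gamma Bp_k)
$$
in $\R^2$, where $A$ and $C$ are the normal cones of two lines that meet at the origin with angle $\theta>0$, and $B=-L\,Id$. Then $T=N_{\{0\}}$ is maximally monotone. The iteration is linear with determinant $(1+\gamma L)\cos^2\theta$, so it has unbounded orbits when $\theta$ is small. One could hope to repair this by vanishing or adaptive step-sizes, inner loops, additional variables or randomization. We prove that no repair exists.

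\begin{itemize}
\item No method solves all problems (\ref{main}) with a maximally monotone sum, even with a fixed positive probability. This remains true if weak convergence is replaced by the requirement that the residual tend to zero (Theorem \ref{weak}).
\item If the sum is strongly monotone, no method has any rate of convergence, even with a constant that depends on the problem (Theorem \ref{slow}).
\end{itemize}
Both results hold for (\ref{opt}) with $X$ in the unit ball and with any prescribed $L>0$. They are complemented by positive results. A Tseng algorithm with inner iterations converges weakly under the interiority condition. A safeguarded version converges strongly for every maximally strongly monotone sum, with no qualification condition. When a bound for a solution is known, one can also ensure that all weak cluster points are solutions.

The closest impossibility theorems that we know are those of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT}. They concern fixed-point iterations that use each resolvent once, and the obstruction disappears when more memory is allowed. Our theorems put no restriction on the form of the method. Arbitrarily slow convergence is known for alternating projections between two subspaces whose sum is not closed \cite{BDH}, but there the sum of the normal cones is not maximal. Keeping the sum maximal is the main difficulty here. It requires sets that satisfy $N_X+N_Y=N_{X\cap Y}$ without being linearly regular, a phenomenon first exhibited in \cite{BBT}.

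We borrow two techniques. The first is the resisting oracle \cite{NY}, with a chain of coordinates shared between two proximal oracles and protected by flat zones, as in \cite{WS,CDHS}. The second is to force a method to change its answer infinitely often, as in the theory of inductive inference \cite{Gold,Pitt}.

The rest of the paper has the following structure. Section \ref{sec2} contains the notation and the definition of a method. The impossibility theorems are proved in Section \ref{sec3}. The convergent algorithms are given in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Notations and preliminaries}\label{sec2}
We write $\ball$ for the closed unit ball and $s_+=\max\{s,0\}$. For a nonempty closed convex set $X$, the symbols $I_X$, $N_X$, $\Proj_X$ and $d(\cdot,X)$ denote the indicator function, the normal cone, the projection and the distance. An operator $T$ is $\mu$-strongly monotone if
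$$
\langle x^*-y^*,x-y\rangle\ge\mu\|x-y\|^2\quad\text{whenever } x^*\in Tx,\ y^*\in Ty,
$$
and monotone if this holds with $\mu=0$. It is maximally monotone if it is monotone and has no proper monotone extension. Its resolvent is $J_{\gamma T}=(Id+\gamma T)^{-1}$. In particular $J_{\gamma N_X}=\Proj_X$.

We use the following standard facts \cite{BC}. A monotone operator $T$ is maximal if and only if $Id+\gamma T$ is onto for some $\gamma>0$ (Minty's theorem). In that case $J_{\gamma T}$ and $Id-J_{\gamma T}$ are nonexpansive, the graph of $T$ is sequentially closed in the weak$\times$strong topology, and $T$ is locally bounded on the interior of its domain. For convex functions, the sum rule $\partial(g_1+g_2)=\partial g_1+\partial g_2$ holds if $g_2$ is continuous at a point where both are finite. We also need a case of Young's convolution inequality:
\begin{equation}\label{young}
\Big\|\Big(\sum_{i\le k}10^{i-k}s_i\Big)_{k\ge1}\Big\|_{\ell_2}\le\frac{10}{9}\,\|(s_k)_{k\ge 1}\|_{\ell_2}.
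\end{equation}

\begin{definition}
A \emph{method} works in steps $k=1,2,\dots$. At step $k$ it uses a random seed and the first $k-1$ answers to produce an approximate solution $x_k\in H$, a query $z_k\in H$ and a step-size $\gamma_k>0$. It then receives the answer
$$
(J_{\gamma_kA}z_k,\ Bz_k,\ J_{\gamma_kC}z_k).
$$
The rules of a randomized method are measurable, and those of a deterministic method are arbitrary. A sequence $(x_k)$ is \emph{successful} for (\ref{main}) if at least one of the following holds:
\begin{enumerate}
\item[(a)] $(x_k)$ converges weakly to a zero of $T$;
\item[(b)] the residual $\|x_k-J_Tx_k\|$ tends to $0$.
\end{enumerate}
\end{definition}

The next two lemmas are needed only in Section \ref{sec4}.

\begin{lemma}[Opial's Lemma, see \cite{BC}]\label{opial}
Let $S\subset H$ be nonempty. If $\|x_k-x^*\|$ converges for every $x^*\in S$ and all weak sequential cluster points of $(x_k)$ lie in $S$, then $(x_k)$ converges weakly to a point of $S$.
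\end{lemma}

The resolvent of $A+C$ can be approximated by Douglas--Rachford iterations, as in \cite{Comb}. Given $z'\in H$, put $u_0=z'$ and
$$
p_i=J_{\gamma C}u_i,\qquad v_i=J_{\frac{\gamma}{2}A}\Big(p_i+\frac{z'-u_i}{2}\Big),\qquad u_{i+1}=u_i+v_i-p_i,\qquad Q_nz'=\frac1n\sum_{i=0}^{n-1}v_i.
$$

\begin{lemma}\label{inner}
Let $A$ and $C$ be maximally monotone, and let $z=y+\gamma(a+c)$ with $a\in Ay$ and $c\in Cy$. Then for all $z'\in H$ and $n\ge1$,
$$
\|Q_nz'-y\|\le2\|z'-z\|+\frac{\gamma\|a\|}{\sqrt n}.
$$
\end{lemma}
\begin{proof}
Define $c_i\in Cp_i$ and $a_i\in Av_i$ by $\gamma c_i=u_i-p_i$ and $\gamma a_i=2p_i+z'-u_i-2v_i$. Put $u^*=y+\gamma c=z-\gamma a$. Then $u_{i+1}=v_i+\gamma c_i$ and
$$
\gamma(a_i-a)=(p_i-v_i)+(z'-z)-(v_i-y)-\gamma(c_i-c).
$$
The monotonicity of $A$ and $C$ gives
\begin{align*}
0&\le\gamma\langle a_i-a,v_i-y\rangle+\gamma\langle c_i-c,p_i-y\rangle\\
&=\langle u_i-u_{i+1},u_{i+1}-u^*\rangle+\langle z'-z,v_i-y\rangle-\|v_i-y\|^2.
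\end{align*}
Hence $\|v_i-y\|^2\le\|u_i-u^*\|^2-\|u_{i+1}-u^*\|^2+\|z'-z\|^2$. Averaging over $i$, we obtain
$$
\|Q_nz'-y\|^2\le\|z'-z\|^2+\frac1n\big(\|z'-z\|+\gamma\|a\|\big)^2,
$$
which implies the claim.
\end{proof}

\section{Main results}\label{sec3}
In this section $H$ is separable and infinite-dimensional. We work under the following assumptions. They are more restrictive than a literal three-operator version of those in \cite{LTPV}, because only $B$ is allowed to be nonmonotone.

\medskip
\noindent\textbf{Assumption 1:} The operator $B:H\to H$ is $L$-Lipschitz continuous.

\medskip
\noindent\textbf{Assumption 2:} The operators $A$, $C$ and $T=A+B+C$ are maximally monotone, and the set $S=T^{-1}(0)$ is nonempty.

\subsection{A Family of Problems}\label{family}
We first describe the idea. The constraints of $X$ and $Y$ interlock, so that each query reveals only one more link of a long chain. The chain is divided into stages. While stage $j$ lasts, the method sees a valid problem whose solutions have two prescribed coordinates, and it must eventually approach them. We then close the stage at some time $n_j$ by attaching a link of size $10^{-j}$ instead of $10^{-n_j}$. The points found by the method turn out to be infeasible, by a margin that does not depend on how long it has worked. This margin leaves room for a Lipschitz gradient to prescribe new coordinates. At each feasible point only finitely many stages are active, which keeps the sum maximal.

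A \emph{schedule} consists of a finite or infinite sequence of integers $0=n_0<n_1<n_2<\cdots$ and of \emph{targets} $\tau_j\in[0,1]$, one for each stage. Stage $j\ge1$ is the set $\mathcal I_j=\{n_{j-1}+1,\dots,n_j\}$, and we say that it is \emph{closed} at time $n_j$. If the sequence ends with $n_{\ell-1}$, there is a last, \emph{open} stage $\mathcal I_\ell=\{k:k>n_{\ell-1}\}$. Note that $k\ge j$ for $k\in\mathcal I_j$.

Fix a schedule, a number $w>0$, and an orthonormal sequence
\begin{equation}\label{order}
e_0,\ d_1,a_1,b_1,\ d_2,a_2,b_2,\ \dots
\end{equation}
in a Hilbert space $E$. Define the linear functionals
$$
t_0(x)=\frac{\langle x,e_0\rangle}{w},\qquad t_j(x)=\frac{\langle x,d_{n_{j-1}+1}\rangle}{w},\qquad\alpha_k(x)=\frac{10^k\langle x,a_k\rangle}{w},
$$
$$
\beta_k(x)=\begin{cases}10^j\langle x,b_k\rangle/w&\text{if }k=n_j\text{ for some }j,\\ 10^k\langle x,b_k\rangle/w&\text{otherwise.}\end{cases}
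$$
We usually omit the argument $x$. Put $\sigma_j=1-\beta_{n_j}$ for a closed stage, $\sigma_\ell=1$ for the open stage, and
$$
\sigma_0=0,\qquad\Sigma_j=\sum_{i<j}\sigma_i,\qquad\rho_k=2^{-k-5}.
$$

\medskip
\noindent\textbf{The sets.} Let $X'\subset E$ be defined by the constraints
\begin{align}
&\alpha_k\ge-\tfrac1{16},\quad|\alpha_k-\beta_k|\le\rho_k&&\text{for all }k\ge1,\label{X1}\\
&\sigma_j\ge0,\quad\alpha_k\ge\tfrac78-\sigma_j&&\text{for all closed stages }j\text{ and all }k\in\mathcal I_j.\label{X2}
\end{align}
For every stage $j$ and every $k\in\mathcal I_j$, define the continuous convex functions
$$
g_j=\max\{\tfrac12-\Sigma_j,\ 4t_j-1\},\qquad h_k=g_j-\alpha_k+\sum_{i\in\mathcal I_j,\ i<k}(\beta_i-\alpha_i-\rho_i).
$$
We set
$$
X=X'\cap2w\ball,\qquad Y=\{x\in E:\ \sigma_j\ge0\text{ for all }j,\ \ h_k\le0\text{ for all }k\},\qquad K=X\cap Y.
$$
These sets are closed and convex. By (\ref{X1}),
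\begin{equation}\label{hk}
g_j-\alpha_k-\tfrac1{16}\le h_k\le g_j-\alpha_k\quad\text{on }X'\qquad(k\in\mathcal I_j).
\end{equation}
For a closed stage, take $k=n_j$ and use $|\alpha_{n_j}-(1-\sigma_j)|\le\frac1{64}$. This gives $g_j\le\frac98-\sigma_j$ on $K$. Together with (\ref{X1}) and (\ref{X2}), we get
\begin{equation}\label{cut}
0\le\sigma_j\le\tfrac98,\qquad\sigma_j\le\tfrac58+\Sigma_j,\qquad t_j\le\tfrac{17}{32}\qquad\text{on $K$, for every closed stage $j$.}
\end{equation}

Below we specify a point of $E$ by the values of the functionals $t_j,\alpha_k,\beta_k$, with all its other coordinates equal to zero.

\begin{lemma}\label{chip}
For every schedule, $K$ is nonempty and $N_X+N_Y=N_K$.
\end{lemma}
\begin{proof}
Let $\hat x$ be the point with $\alpha_k=\beta_k=1$ for all $k$ and $t_j=0$ for all $j\ge0$. Then $\hat x\in X'$ and $\|\hat x\|<w$. By (\ref{hk}), $h_k(\hat x)\le-\frac12$ for all $k$. In particular $\hat x\in K$.

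The inclusion $N_X+N_Y\subset N_K$ always holds. For the converse, fix $x\in K$. We claim that for some $k_0\ge 0$ the set $Z=\{u:h_k(u)\le0\text{ for all }k>k_0\}$ satisfies
\begin{equation}\label{tail}
N_{X'\cap Z}(x)\subset N_{X'}(x)+N_Z(x).
\end{equation}

Suppose first that all stages are closed. For $k\in\mathcal I_j$, the relations (\ref{X1})--(\ref{hk}) give, at the point $x$,
$$
h_k\le\max\Big\{\min\big\{\tfrac9{16}-\Sigma_j,\ \sigma_j-\tfrac38\big\},\ 4t_j-\tfrac{15}{16}\Big\}.
$$
We have $t_j(x)\to0$ by Bessel's inequality. Since $\sigma_j(x)\ge0$, either $\Sigma_j(x)\to\infty$ or $\sigma_j(x)\to0$. Hence there is $k_0$ with $h_k(x)\le-\frac14$ for all $k>k_0$. For every $u\in X'$ we have $\sup_kh_k(u)<\infty$ by (\ref{hk}). By convexity, $x+\theta(u-x)\in X'\cap Z$ for small $\theta>0$. Thus $N_{X'\cap Z}(x)=N_{X'}(x)$, and (\ref{tail}) holds.

Suppose now that stage $\ell$ is open, and take $k_0=n_{\ell-1}$. Let $u\in X'$, $v=u-\Proj_Zu$, and $s_k=(h_k(u))_+$ for $k>k_0$. If $G$ is a Lipschitz constant of $g_\ell$, then
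$$
s_k\le|h_k(u)-h_k(\Proj_Zu)|\le G\|v\|+\frac1w\sum_{k_0<i\le k}10^i\big(|\langle v,a_i\rangle|+|\langle v,b_i\rangle|\big).
$$
By (\ref{young}), the point
$$
u'=u+w\sum_{k>k_0}10^{-k}s_k(a_k+b_k)
$$
is well defined and $\|u'-u\|\le\kappa\|v\|$, where $\kappa$ does not depend on $u$. Passing from $u$ to $u'$ raises both $\alpha_k$ and $\beta_k$ by $s_k$, and so it lowers $h_k$ by $s_k$. Hence $u'\in X'\cap Z$. For $x^*\in N_{X'\cap Z}(x)$ we obtain
$$
\langle x^*,u-x\rangle\le\langle x^*,u-u'\rangle\le\kappa\|x^*\|\,d(u,Z)\qquad\text{for all }u\in X'.
$$
Thus $x^*$ is a subgradient of $I_{X'}+\kappa\|x^*\|d(\cdot,Z)$ at $x$. The sum rule and the inclusion $\partial d(\cdot,Z)(x)\subset N_Z(x)$ give (\ref{tail}).

Finally let $Z_0=\{u:h_k(u)\le0\text{ for all }k\le k_0\}$. Then $K=(X'\cap Z)\cap2w\ball\cap Z_0$, and $\hat x\in X'\cap Z$ is interior to the last two sets. By the sum rule and (\ref{tail}),
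$$
N_K(x)\subset\big(N_{X'}(x)+N_{2w\ball}(x)\big)+\big(N_Z(x)+N_{Z_0}(x)\big)\subset N_X(x)+N_Y(x).\qedhere
$$
\end{proof}

\noindent\textbf{The function.} Fix once and for all:
\begin{itemize}
\item a smooth $\zeta:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac34]$ and $1$ on $[\frac78,\infty)$;
\item a smooth $q:\R^2\to[\frac12,1]$, constant outside a compact set, with $q(u,v)=\frac12+\frac1{50}(u^2+v^2)$ for $u^2+v^2\le18$;
\item a function $\varphi:\R\to\R$ with Lipschitz derivative, constant on $[3,\infty)$, with $\varphi(s)=s_+^2$ for $s\le2$.
\end{itemize}
Define
$$
\xi(\sigma,u,v)=(1-\zeta(\sigma))\sigma+\zeta(\sigma)q(u,v),
$$
$$
\Psi(\sigma',\sigma,\Sigma,u,v)=(1-\zeta(\sigma'))\,\varphi\big(1+\xi(\sigma,u,v)-17\Sigma\big).
$$
We have $\xi\le1$, and $\xi$ has bounded first and second derivatives. So $\Psi$ and $\nabla\Psi$ are bounded, and $\nabla\Psi$ is $\Lambda$-Lipschitz continuous for an absolute constant $\Lambda\ge1$. Given $L>0$, put
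$$
\delta_j=\frac{Lw^2}{18\Lambda}\,100^{-j},\qquad f=\sum_j\delta_j\,\Psi(\sigma_{j-1},\sigma_j,\Sigma_j,t_0-\tau_j,t_j-1),
$$
where the sum runs over all stages.

\begin{lemma}\label{valid}
For every schedule, $\nabla f$ is $\frac L2$-Lipschitz continuous on $E$, the function $f$ is convex on $K$, and the operators $(\ref{cones})$ satisfy Assumptions 1 and 2. If stage $\ell$ is open, then every solution satisfies $t_0=\tau_\ell$ and $t_\ell=1$.
\end{lemma}
\begin{proof}
Let $D_j:E\to\R^5$ be the linear part of the argument of $\Psi$ in the $j$-th term. For $u\in E$,
$$
w10^{-j}\|D_ju\|\le2\sum_{i\le j,\ i\text{ closed}}10^{i-j}|\langle u,b_{n_i}\rangle|+2\cdot10^{-j}\|u\|.
$$
By (\ref{young}), $\sum_jw^2100^{-j}\|D_ju\|^2\le9\|u\|^2$. In particular $\delta_j\|D_j\|=O(10^{-j})$, so the series for $f$ and for its gradient converge uniformly. By the Cauchy--Schwarz inequality,
$$
\langle\nabla f(x)-\nabla f(y),u\rangle\le\Lambda\sum_j\delta_j\|D_j(x-y)\|\,\|D_ju\|\le\frac L2\|x-y\|\,\|u\|.
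$$

Write $q_\ell=q(t_0-\tau_\ell,t_\ell-1)$, and omit all terms with index $\ell$ if there is no open stage. We claim that
\begin{equation}\label{fK}
f=\sum_{j\text{ closed}}\delta_j(1+\sigma_j-17\Sigma_j)_+^2+\delta_\ell(1+q_\ell-17\Sigma_\ell)_+^2\qquad\text{on }K.
\end{equation}
We compare the two sides term by term at a point of $K$. If $\Sigma_j\ge\frac18$, both $j$-th terms vanish, since $\xi\le1$, $q\le1$ and $\sigma_j\le\frac98$. If $\Sigma_j<\frac18$, then $\zeta(\sigma_{j-1})=0$. For a closed stage, (\ref{cut}) then gives $\sigma_j<\frac34$, so $\xi=\sigma_j$. For the open stage, $\xi=q_\ell$. This proves (\ref{fK}).

On $K$ we have $|t_0|,|t_\ell|\le2$, so $q_\ell$ is given by the quadratic formula. By (\ref{fK}), $f$ is convex on $K$. By Lemma \ref{chip}, $T=N_K+\nabla f$. Therefore $T$ is monotone, and its zeros are the minimizers of $f$ on $K$. For $\gamma L<1$ and $z\in E$, the contraction $x\mapsto\Proj_K(z-\gamma\nabla f(x))$ has a fixed point. Thus $Id+\gamma T$ is onto and $T$ is maximal.

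The tangent inequalities of $s\mapsto s_+^2$ at $s=1$ and $s=\frac32$ give
$$
(1+\sigma_j-17\Sigma_j)_+^2\ge1+2\sigma_j-34\Sigma_j,\qquad(1+q_\ell-17\Sigma_\ell)_+^2\ge\tfrac94+3(q_\ell-\tfrac12)-51\Sigma_\ell.
$$
On $K$ we also have $\sum_j\delta_j\Sigma_j\le\frac1{99}\sum_{i\text{ closed}}\delta_i\sigma_i$. With $f_*=\sum_{j\text{ closed}}\delta_j+\frac94\delta_\ell$, it follows that
\begin{equation}\label{growth}
f\ge f_*+\sum_{j\text{ closed}}\delta_j\sigma_j+3\delta_\ell(q_\ell-\tfrac12)\ge f_*\qquad\text{on }K.
\end{equation}
Consider the point with $\alpha_k=\beta_k=1$ and $t_j=0$ on the closed stages, with $\alpha_k=\beta_k=3$ and $t_\ell=1$ on the open stage, and with $t_0=\tau_\ell$ (take $t_0=0$ if there is no open stage). Its squared norm is at most $(2+\frac{27}{99})w^2$, it belongs to $K$ by (\ref{hk}), and $f=f_*$ there. So $S\neq\emptyset$. By (\ref{growth}), every solution has $q_\ell=\frac12$, that is, $t_0=\tau_\ell$ and $t_\ell=1$.
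\end{proof}

\noindent\textbf{What a method can see.} For $k\in\mathcal I_j$ we define truncated data as follows.
\begin{itemize}
\item $X_k$ is the set of points of $2w\ball$ that satisfy (\ref{X1}) for the indices up to $k$, and (\ref{X2}) for the stages closed by time $k$.
\item $Y_k=\{x:\sigma_l\ge0\text{ for }l<j,\ h_i\le0\text{ for }i\le k\}$.
\item $f_k$ is the function $f$ of the schedule in which stage $j$ is left open.
\end{itemize}
Then $X\subset X_k$ and $Y\subset Y_k$. In the order (\ref{order}), $X_k$ depends only on the vectors up to $b_k$, while $Y_k$ and $f_k$ depend only on the vectors before $b_k$. None of them depends on the closing times after $k$ or on the targets of later stages.

We say that $y\in E$ \emph{ignores} a vector $v\in\{d_i,a_i,b_i\}$ if
$$
|\langle y,v\rangle|\le\frac{w}{256}\,20^{-i}.
$$
The functional attached to $v$, if there is one, then has absolute value at most $\rho_i/8$ at $y$.

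\begin{lemma}\label{chain}
Let $k\ge1$ and $y\in E$.
\begin{enumerate}
\item[(i)] If $y\in X_k$ and $y$ ignores all vectors after $b_k$, then $y\in X$.
\item[(ii)] If $y\in Y_k$ and $y$ ignores $b_k$ and all later vectors, then $y\in Y$.
\item[(iii)] If $y$ ignores $b_k$ and all later vectors, then $f(y)=f_k(y)$ and $\nabla f(y)=\nabla f_k(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k\in\mathcal I_j$. All functions are evaluated at $y$.

(i) The constraints (\ref{X1}) with index greater than $k$ clearly hold. If $n_l>k$, then $\sigma_l\ge\frac{15}{16}$, so (\ref{X2}) for stage $l$ follows from (\ref{X1}).

(ii) We have $\sigma_l\ge0$ for $l<j$ and $\sigma_l>\frac78$ for $l\ge j$. If $i\ge k$ and the indices $i$, $i+1$ lie in the same stage, then
$$
h_{i+1}-h_i=\beta_i-\alpha_{i+1}-\rho_i<0.
$$
Since $h_k\le0$, it remains to check the first index $i$ of each stage $l>j$. There $\Sigma_l\ge\sigma_j>\frac78$ and $|t_l|\le\rho_i/8$. Hence $g_l\le-\frac38$ and $h_i=g_l-\alpha_i<0$.

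(iii) Again $\sigma_l>\frac78$ for $l\ge j$. So each term of $f$ with index $l>j$ vanishes near $y$, because of the factor $1-\zeta(\sigma_{l-1})$. Near $y$, the $j$-th term does not change when $\sigma_j$ is replaced by $1$. The earlier terms of $f$ and $f_k$ are the same. It remains to differentiate term by term.
\end{proof}

To treat small probabilities of success, we use $m$ copies of the construction. Write $H=E_1\oplus\cdots\oplus E_m$ with orthogonal infinite-dimensional blocks, and put $w=1/(2\sqrt m)$. A \emph{plan} is a choice of a schedule in each block. Once the vectors (\ref{order}) are chosen in each block, the \emph{problem of the plan} is (\ref{cones}), where $X$ and $Y$ are the products of the $m$ sets and $f$ is the sum of the $m$ functions. Then $X\subset\ball$, and Assumptions 1 and 2 hold by Lemma \ref{valid}.

\begin{lemma}\label{sim}
Fix a method, $m\ge1$ and $\varepsilon>0$. To every plan one can assign vectors $(\ref{order})$ in each block and a sequence $(\tilde x_k)$ of functions of the random seed, with the following properties.
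\begin{enumerate}
\item[(i)] $\tilde x_k$ depends on the plan only through the closing times less than $k$ and the targets of the stages whose first index is less than $k$.
\item[(ii)] With probability at least $1-\varepsilon$, the method applied to the problem of the plan produces $x_k=\tilde x_k$ for all $k$, and in each block $x_k$ ignores $b_i$ for all $i\ge k$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each block fix a unit vector $e_0$ and an orthonormal sequence orthogonal to it. We run the method with artificial answers, and in each block we keep a list of random points, which is initially empty. After $k-1$ answers, the method produces an approximate solution, which we call $\tilde x_k$, and a query $z_k$. In each block, working with the components in that block, we do the following in order:
\begin{enumerate}
\item add $\tilde x_k$ and $z_k$ to the list, and choose $d_k$ and $a_k$;
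\item add $\Proj_{Y_k}z_k$ to the list, and choose $b_k$;
\item add $\Proj_{X_k}z_k$ to the list, and answer $(\Proj_{X_k}z_k,\nabla f_k(z_k),\Proj_{Y_k}z_k)$.
\end{enumerate}
To choose a vector means to take the first unused vector of the fixed sequence which, with probability at least $1-\varepsilon2^{-k}/(3m)$, is ignored by all points currently on the list. Such a vector exists. Indeed, the list is finite, and the inner products of a random point with an orthonormal sequence tend to zero for every seed, hence in probability.

The chosen vectors depend on the law of the list and not on the seed, so the problem of the plan is not random. Property (i) follows by induction from the dependence of $X_k$, $Y_k$ and $f_k$ on the schedule.

By the union bound, with probability at least $1-\varepsilon$ every listed point ignores all vectors chosen after it was listed. On this event Lemma \ref{chain} gives $\Proj_{X_k}z_k\in X$ and $\Proj_{Y_k}z_k\in Y$. Since $X\subset X_k$ and $Y\subset Y_k$, these points are $\Proj_Xz_k$ and $\Proj_Yz_k$. Moreover $\nabla f_k(z_k)=\nabla f(z_k)$. So all artificial answers are the true ones, and (ii) follows.
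\end{proof}

\subsection{Weak Convergence}
\begin{theorem}\label{weak}
Let $L>0$ and $p\in(0,1)$. For every method there is a problem $(\ref{main})$ satisfying Assumptions 1 and 2 on which the sequence $(x_k)$ is successful with probability less than $p$. The problem can be taken of the form $(\ref{cones})$, with $X\subset\ball$ and $f$ convex on $X\cap Y$.

In particular, for every deterministic method there is such a problem on which $(x_k)$ does not converge weakly to a solution and $\limsup_k\|x_k-J_Tx_k\|>0$.
\end{theorem}
\begin{proof}
Suppose that a method is successful with probability at least $p$ on every such problem. Put
$$
\varepsilon=\frac p6,\qquad\nu=\lceil1/\varepsilon\rceil,\qquad\eta=\frac1{3\nu},
$$
fix an integer $m>2/p$, and apply Lemma \ref{sim}. For a given plan, let $\mathcal S$ be the event that $(\tilde x_k)$ is successful for the problem of the plan. By Lemma \ref{sim}(ii),
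\begin{equation}\label{succ}
\PP(\mathcal S)\ge p-\varepsilon\qquad\text{for every plan.}
\end{equation}
On $\mathcal S$, the sequence $(\tilde x_k)$ is bounded and all its weak cluster points are solutions. This is clear in case (a). In case (b) it follows from $J_T\tilde x_k\in\ball$, from $\tilde x_k-J_T\tilde x_k\in T(J_T\tilde x_k)$, and from the weak$\times$strong closedness of the graph of $T$. So, by Lemma \ref{valid}, in a block with an open stage $\ell$ we have
\begin{equation}\label{follow}
t_0(\tilde x_k)\to\tau_\ell\quad\text{and}\quad t_\ell(\tilde x_k)\to1\qquad\text{on }\mathcal S.
\end{equation}

\emph{Step 1: the targets.} From now on the targets are determined recursively by the closing times. When stage $j$ of a block begins, let $\tau_j$ be the smallest number in $\{1/\nu,2/\nu,\dots,1\}$ such that
\begin{equation}\label{fresh}
\PP\big(|t_0(\tilde x_{n_{j-1}+1})-\tau_j|\le\eta\big)\le\varepsilon.
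\end{equation}
By Lemma \ref{sim}(i), the point $\tilde x_{n_{j-1}+1}$ is already determined at that moment. The number $\tau_j$ exists because the $\nu$ events in question are disjoint.

\emph{Step 2: bad times.} Call a time $k$ \emph{bad} if some block closes a stage $j$ at time $k$ and, in that block,
\begin{equation}\label{bad}
t_j(\tilde x_k)\ge\frac34\qquad\text{and}\qquad|t_0(\tilde x_k)-t_0(\tilde x_{n_{j-1}+1})|\ge\frac\eta2.
\end{equation}
The event that $k$ is bad depends on the plan only through the closing times up to $k$. Let $\mathcal F$ be the event that there are infinitely many bad times.

On $\mathcal F$, one block is responsible for infinitely many of them. In that block $(t_0(\tilde x_k))$ is not a Cauchy sequence, so $(\tilde x_k)$ does not converge weakly. Moreover $J_T\tilde x_k\in X\cap Y$, so (\ref{cut}) gives
$$
\|\tilde x_k-J_T\tilde x_k\|\ge w\Big(\frac34-\frac{17}{32}\Big)
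$$
at every bad time. Hence $\mathcal F\cap\mathcal S=\emptyset$ for every plan.

\emph{Step 3: forcing bad times.} We prove the following statement by induction on $i=0,\dots,m$.
\begin{quote}
$(P_i)$ For every $N\ge0$, every choice of the closing times up to $N$ extends to a plan such that $\PP(\mathcal F)\ge ip/2$ and the blocks $i+1,\dots,m$ close no stage after time $N$.
\end{quote}
For $(P_0)$, close no further stage. Assume $(P_i)$ with $i<m$, fix the closing times up to $N$, and let $\Pi$ be the extension given by $(P_i)$. In $\Pi$, block $i+1$ has an open stage $j$. In that block, put
$$
\mathcal S'=\mathcal S\cap\big\{|t_0(\tilde x_{n_{j-1}+1})-\tau_j|>\eta\big\}.
$$
By (\ref{succ}), (\ref{fresh}) and Step 2, we have $\PP(\mathcal F\cup\mathcal S')\ge ip/2+p-2\varepsilon$.

On $\mathcal F$, the interval $(N,k)$ contains a bad time for all large $k$. On $\mathcal S'$, by (\ref{follow}), the inequalities (\ref{bad}) hold in block $i+1$ for all large $k$. By Fatou's lemma, there is a deterministic time $N'>N$ such that, with probability at least
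$$
\frac{ip}2+p-3\varepsilon=\frac{(i+1)p}2,
$$
either $(N,N')$ contains a bad time or (\ref{bad}) holds in block $i+1$ at $k=N'$.

Now keep the closing times of $\Pi$ that are less than $N'$, and at time $N'$ close only stage $j$ of block $i+1$. By Lemma \ref{sim}(i), this does not change $\tilde x_1,\dots,\tilde x_{N'}$. Hence, however the plan is continued after $N'$, the interval $(N,N']$ contains a bad time with probability at least $(i+1)p/2$.

Repeat this construction with $N'$ in place of $N$, and so on. We obtain a plan in which the blocks $i+2,\dots,m$ close no stage after $N$. For this plan there are infinitely many disjoint intervals, each of which contains a bad time with probability at least $(i+1)p/2$. The inequality $\PP(\limsup\mathcal E_n)\ge\limsup\PP(\mathcal E_n)$, valid for any events $\mathcal E_n$, gives $\PP(\mathcal F)\ge(i+1)p/2$. This proves $(P_{i+1})$.

Finally $(P_m)$ gives a plan with $\PP(\mathcal F)\ge mp/2>1$, a contradiction.
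\end{proof}

\begin{remark}
i) The theorem also excludes the other usual guarantees. The residual is nonexpansive and vanishes on $S$, so $d(x_k,S)\to0$ implies (b). For $x\in K$ we have $\|x-J_Tx\|^2\le2(f(x)-\min_Kf)$. Hence (b) also follows if $d(x_k,K)\to0$ and $f(x_k)\to\min_Kf$.

ii) The conclusion holds even if the method also receives $f(z_k)$ and, for $\gamma_kL<1$, the point $J_{\gamma_k(B+C)}z_k$. In the proof of Lemma \ref{sim}, add the solution of $y=\Proj_{Y_k}(z_k-\gamma_k\nabla f_k(y))$ to the list before choosing $b_k$, and apply Lemma \ref{chain}(ii) and (iii) to it. So the result of \cite{LTPV} has no analogue of Douglas--Rachford type for the two operators $A$ and $B+C$ either.

iii) The obstruction lies in the separate use of the two resolvents. On each of our problems, (\ref{tseng}) applied to the pair $(N_K,\nabla f)$ converges weakly by \cite{LTPV}.
\end{remark}

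\subsection{Linear Convergence}
We turn to the hypothesis under which Tseng algorithm for two operators converges linearly.

\medskip
\noindent\textbf{Assumption 3:} The operators $A$, $C$ and $T$ are maximally monotone, and $T$ is $\mu$-strongly monotone for some $\mu>0$.

\medskip
When the summands are monotone and one of them is strongly monotone, splitting methods with polynomial rates are available (see, e.g., \cite{BCHH,DY}). Under Assumption 3 there is no rate at all, even if the operator $C$ plays no role at the solution.

\begin{theorem}\label{slow}
There is an absolute constant $\kappa_0$ with the following property. Let $0<\mu\le L/\kappa_0$, let $p\in(0,1)$, and let $(r_k)$ be any positive sequence that tends to zero. For every method there is a problem of the form $(\ref{cones})$, with $X\subset\ball$ and satisfying Assumptions 1 and 3, whose solution $x^*$ satisfies $0\in Ax^*+Bx^*$ and
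$$
\PP\Big(\lim_{k\to\infty}\frac{\|x_k-x^*\|}{r_k}=\infty\Big)\ge1-p.
$$
\end{theorem}
\begin{proof}
Put $\kappa_0=72\Lambda$ and $m=1$. Take a schedule in which all stages are closed, all targets are zero, and $r_k\le100^{-j}$ for all $k\in\mathcal I_j$, $j\ge2$. We use the sets of Section \ref{family} and the objective $f+\frac\mu2\|\cdot\|^2$, so that $B=\nabla f+\mu\,Id$. Assumptions 1 and 3 hold by Lemma \ref{valid}. Since $Bz$ can be computed from $\nabla f(z)$, we may choose the vectors by Lemma \ref{sim}, with $\varepsilon=p$.

Let $x^*$ be the point with $t_j=0$ for all $j\ge0$ and
$$
(\alpha_k,\beta_k)=\begin{cases}(1-\rho_k,\ 1)&\text{if $k$ is a closing time,}\\ (\frac78,\ \frac78-\rho_k)&\text{otherwise.}\end{cases}
$$
Then $x^*\in X$, $\sigma_j(x^*)=0$ for all $j$, and $h_k(x^*)\le-\frac38$ for all $k$ by (\ref{hk}). So $x^*\in K$ and $f(x^*)=f_*$.

Let $x\in K$ and $k\in\mathcal I_j$. The constraints (\ref{X1}) and (\ref{X2}) give
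$$
\alpha_k(x)\ge\alpha_k(x^*)-\sigma_j(x),\qquad\beta_k(x)\ge\beta_k(x^*)-\sigma_j(x).
$$
The numbers $\alpha_k(x^*)$ and $\beta_k(x^*)$ lie in $[0,1]$, and $100^{-j}+2\sum_{k\ge j}100^{-k}\le4\cdot100^{-j}$. Therefore
$$
\frac\mu2\|x\|^2-\frac\mu2\|x^*\|^2\ge\mu\langle x^*,x-x^*\rangle\ge-4\mu w^2\sum_j100^{-j}\sigma_j(x)\ge-\sum_j\delta_j\sigma_j(x).
$$
Adding (\ref{growth}), we see that $x^*$ minimizes $f+\frac\mu2\|\cdot\|^2$ on $K$. So it is the solution.

The functions $h_k$ are uniformly bounded above on $X$, and $h_k(x^*)\le-\frac38$. Hence $x^*+\theta(X-x^*)\subset K$ for some $\theta>0$. This gives $N_K(x^*)=N_X(x^*)$ and $0\in Ax^*+Bx^*$.

With probability at least $1-p$, the point $x_k$ ignores $b_{n_j}$ for all $j$ and all $k\in\mathcal I_j$. On this event,
$$
\|x_k-x^*\|\ge\langle x^*-x_k,b_{n_j}\rangle\ge\frac w2\,10^{-j}\ge\frac w2\,10^{j}r_k\qquad(k\in\mathcal I_j,\ j\ge2),
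$$
which completes the proof.
\end{proof}

\section{Convergent Cases}\label{sec4}
In this section we show what can still be achieved. Let Assumptions 1 and 2 hold, and let $0<\gamma L<1$. The inclusion $z\in y+\gamma(A+C)y$ is equivalent to $y=J_{\gamma T}(z+\gamma By)$, and the right-hand side is a contraction in $y$. So $A+C$ is maximally monotone. Let $M$ be the Tseng map of the pair $(A+C,B)$:
$$
Mx=y+\gamma(Bx-By),\qquad y=J_{\gamma(A+C)}(x-\gamma Bx).
$$
Let $M_n$ be the same map with $Q_n$ in place of $J_{\gamma(A+C)}$. It uses only $B$ and the separate resolvents. By Lemma \ref{inner},
\begin{equation}\label{cont}
M_nv_n\to Mv\qquad\text{whenever }v_n\to v.
\end{equation}

We recall the basic estimate of \cite{LTPV}. We have $x-Mx\in\gamma Ty$ and, for $x^*\in S$,
$$
\|Mx-x^*\|^2=\|x-x^*\|^2+\|Mx-y\|^2-\|x-y\|^2-2\langle x-Mx,y-x^*\rangle.
$$
So, if $T$ is $\mu$-strongly monotone with $\mu\ge0$, then
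\begin{equation}\label{fejer}
\|Mx-x^*\|^2\le\|x-x^*\|^2-(1-\gamma^2L^2)\|x-y\|^2-2\gamma\mu\|y-x^*\|^2.
\end{equation}

The interiority condition is normally used only to ensure that a sum is maximal. By Theorem \ref{weak}, it cannot be replaced by maximality in the next result, whose proof is the usual argument with summable errors.

\begin{theorem}\label{cq}
Let Assumptions 1 and 2 hold, and suppose that $\dom A\cap\operatorname{int}\dom C\neq\emptyset$. Then for every $x_0\in H$ the sequence
$$
x_{k+1}=M_{N_k}x_k,\qquad N_k=\big\lceil(k+1)^3(1+\|x_k-\gamma Bx_k\|^2)^2\big\rceil,
$$
converges weakly to a solution of $(\ref{main})$.
\end{theorem}
\begin{proof}
Choose $\bar x\in\dom A\cap\operatorname{int}\dom C$ and $\bar a\in A\bar x$. There are $r,G>0$ such that $C$ is nonempty-valued and bounded by $G$ on $\bar x+r\ball$. Let $z=y+\gamma(a+c)$ with $a\in Ay$ and $c\in Cy$. The monotonicity of $C$, tested on this ball, and the monotonicity of $A$ give
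$$
r\|c\|\le\langle c,y-\bar x\rangle+G(\|y-\bar x\|+r),\qquad\langle c,y-\bar x\rangle\le\Big\langle\frac{z-y}\gamma-\bar a,\ y-\bar x\Big\rangle.
$$
Since $y$ is a nonexpansive function of $z$, we get $\|a\|\le\kappa(1+\|z\|^2)$ for a constant $\kappa$. By Lemma \ref{inner},
$$
\varepsilon_k:=\|x_{k+1}-Mx_k\|\le2\gamma\kappa(k+1)^{-3/2}.
$$
For $x^*\in S$, (\ref{fejer}) gives
$$
\|x_{k+1}-x^*\|\le\|Mx_k-x^*\|+\varepsilon_k\le\|x_k-x^*\|+\varepsilon_k.
$$
The errors are summable, so $\|x_k-x^*\|$ and $\|Mx_k-x^*\|$ converge to the same limit. Put $y_k=J_{\gamma(A+C)}(x_k-\gamma Bx_k)$. By (\ref{fejer}), $x_k-y_k\to0$, and hence $x_k-Mx_k\to0$. Since $x_k-Mx_k\in\gamma Ty_k$, every weak cluster point of $(x_k)$ lies in $S$. Lemma \ref{opial} applies.
\end{proof}

For a strongly monotone sum, no qualification condition is needed. We restart Tseng algorithm with more and more inner iterations, and we shorten every step that is too long for the known linear rate.

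\begin{theorem}\label{strong}
Let Assumptions 1 and 3 hold, let $\gamma^2L^2\le1-2\gamma\mu$, and put $\lambda=\sqrt{1-\gamma\mu}$. Given $x_0\in H$, define for $n\ge1$
$$
R_n=\frac{2\|M_nx_0-x_0\|}{1-\lambda},\qquad v_0^n=x_0,\qquad v_{i+1}^n=v_i^n+\Proj_{R_n\lambda^i\ball}(M_nv_i^n-v_i^n),\qquad x_n=v_n^n.
$$
Then $(x_n)$ converges strongly to the solution $x^*$ of $(\ref{main})$.
\end{theorem}
\begin{proof}
By (\ref{fejer}), $\|Mx-x^*\|\le\lambda\|x-x^*\|$ for all $x$. Hence $v_i=M^ix_0$ tends to $x^*$, and
$$
\|v_{i+1}-v_i\|\le2\lambda^i\|x_0-x^*\|\le R\lambda^i,\qquad\text{where }R=\frac{2\|Mx_0-x_0\|}{1-\lambda}.
$$
By (\ref{cont}), $R_n\to R$. The projection onto a centered ball is jointly continuous in the point and the radius, so induction on $i$ gives $v_i^n\to v_i$ as $n\to\infty$. For $n\ge i$ we have $\|x_n-v_i^n\|\le R_n\lambda^i/(1-\lambda)$. Therefore
$$
\limsup_{n\to\infty}\|x_n-x^*\|\le\|v_i-x^*\|+\frac{R\lambda^i}{1-\lambda},
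$$
and it remains to let $i\to\infty$.
\end{proof}

By Theorem \ref{slow}, no rate can be added to this statement. Our last result describes what survives in the setting of Theorem \ref{weak}. It is not meant as a practical algorithm.

\begin{theorem}\label{cluster}
Let $H$ be separable and $R>0$. There is a deterministic method with the following property. If Assumptions 1 and 2 hold and $S\cap R\ball\ne\emptyset$, then its iterates lie in $R\ball$ and all their weak cluster points are solutions. In particular, it converges weakly when the solution is unique.
\end{theorem}
\begin{proof}
Let $(z_i)$ be dense in $H$. Put $y_i^n=Q_nz_i$ and $u_i^n=(z_i-y_i^n)/\gamma+By_i^n$. By Lemma \ref{inner}, $(y_i^n,u_i^n)$ converges, as $n\to\infty$, to the image $(y_i,u_i)$ of $z_i$ under the map
$$
z\mapsto\Big(y,\ \frac{z-y}\gamma+By\Big),\qquad y=J_{\gamma(A+C)}z.
$$
This map is continuous from $H$ onto the graph of $T$. So every tail of the sequence $(y_i,u_i)$ is dense in the graph.

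In round $n$, let $l_n\le n$ be the largest $l\ge0$ for which the set
$$
\{x\in R\ball:\ \langle u_i^n,x-y_i^n\rangle\le1/i\ \text{ for }1\le i\le l\}
$$
is nonempty, and output the point $x_n$ of least norm in this set. For fixed $l$ and large $n$, a given point of $S\cap R\ball$ satisfies the first $l$ inequalities. Hence $l_n\to\infty$. A weak cluster point $\bar x$ of $(x_n)$ therefore satisfies $\langle u_i,\bar x-y_i\rangle\le1/i$ for all $i$. By density, $\langle u,\bar x-y\rangle\le0$ whenever $u\in Ty$. Since $T$ is maximal, $\bar x\in S$.
\end{proof}

\section{Conclusions}\label{sec5}
With one resolvent, the maximal monotonicity of the sum is enough for Tseng algorithm to converge. With two resolvents in an infinite-dimensional space, it is not enough for any method, whether one asks for weak convergence or only for vanishing residuals. Strong monotonicity of the sum restores convergence but gives no rate, and the interiority condition restores weak convergence. It would be interesting to determine the weakest qualification condition under which a convergent splitting method exists.

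\end{document}
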